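# A Short Convergence Proof for a Memory Gradient Method

Claude

*Autonomous unpublished manuscript*

### Abstract

Zhang proved that the gradients generated by a memory gradient method tend to zero when the objective is bounded below and its gradient is Lipschitz continuous on an open convex set containing the initial level set. This note gives a direct proof, in which two inequalities add up to a telescoping one. It needs no boundedness lemma, no subsequences and no argument by contradiction. It applies to the same algorithm over its whole parameter range and uses Lipschitz continuity only on the level set. It also shows that the squared gradient norms have a finite sum.

Keywords: Unconstrained optimization, Memory gradient method, Curve search, Global convergence

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable. We are concerned with the problem

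$$\min f(x),\quad x\in\mathbb{R}^n, \tag{1}$$

and with iterations

$$x_{k+1}=x_k+t_kd_k,\quad k=0,1,2,\dots, \tag{2}$$

that have directions $d_k$ and step-sizes $t_k>0$. The norm is Euclidean, and we write

$$g=\nabla f,\quad g_k=g(x_k),\quad f_k=f(x_k),\quad \Omega=\{x\in\mathbb{R}^n\mid f(x)\le f(x_0)\}.$$

Memory gradient methods build $d_k$ from $g_k$ and earlier directions (Miele and Cantrell, 1969). In curve search versions, one search selects both the direction and the step-size (e.g., Shi and Shen, 2005a; Tang and Dong, 2010; Dong and Zhou, 2015). The method of (Zhang, n.d.) is of this kind and takes its acceptance test from (Shi and Shen, 2005b).

The difficulty in proving $\|g_k\|\to0$ is that $d_{k-1}$ may be much longer than $g_k$. Zhang bounds the directions by $\delta_k=\max_{i\le k}\|g_i\|$, shows by contradiction along a subsequence that $\delta_k$ is bounded, and reaches the theorem by a second such argument. We know of no other published proof for this algorithm. The closest alternative is to adapt the analysis of related methods, which we recall from (Shi and Shen, 2005a) but have not rechecked against that text. It proves $\sum\|g_k\|^4/\delta_k^2<\infty$ and must then still bound $\delta_k$. The general curve search analysis of (Donnini, Lapucci and Mansueto, 2025) does not cover the theorem, since it assumes a compact level set and bounded auxiliary directions.

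The proof below dispenses with $\delta_k$. It shows that, for a suitable constant $C$, the quantity $Cf_k+3\|d_{k-1}\|^2$ drops by at least $\|g_k\|^2$ at each iteration $k\ge1$. Adding a squared memory term to the objective is a familiar device for heavy-ball methods (Zavriev and Kostyuk, 1993; Ochs, Chen, Brox and Pock, 2014), and our step-size estimate is the classical one (Armijo, 1966; Wolfe, 1969). The contribution is to combine them so that the boundedness argument disappears. None of the cited results is assumed in the proofs.

Section 2 states the algorithm and proves two elementary lemmas. Section 3 proves the theorem.

## 2. The Memory Gradient Method

The hypotheses are the following.

**(H1)** $f_{\rm low}=\inf_{x\in\Omega}f(x)$ is finite.

**(H2)** For some $L>0$,

$$\|g(x)-g(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\Omega. \tag{3}$$

Zhang requires (3) on an open convex set containing $\Omega$, with a further condition on its boundary, so the original hypotheses imply ours.

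**Algorithm** (Zhang, n.d.). Choose $0<\rho<\frac23$, $0<\mu<1$, $L_0>0$ and $x_0\in\mathbb{R}^n$, and start with $k=0$.

**Step 1** Terminate if $g_k=0$.

**Step 2** For $k=0$, put $d_0(\alpha)=-g_0$ and $s_0=1$. For $k\ge1$, put

$$d_k(\alpha)=-(1-\alpha)g_k+\alpha d_{k-1},\qquad s_k=\frac{\rho\|g_k\|^2}{\|g_k\|^2+|g_k^Td_{k-1}|}. \tag{4}$$

Take as $\alpha_k$ the first $\alpha$ in the list $s_k,s_k\rho,s_k\rho^2,\dots$ for which

$$f_k-f\Big(x_k+\frac{\alpha}{L_k}d_k(\alpha)\Big)\ge-\mu\frac{\alpha}{L_k}\Big[g_k^Td_k(\alpha)+\frac{\alpha}{2}\|g_k\|^2\Big]. \tag{5}$$

Define $x_{k+1}$ by (2), with $d_k=d_k(\alpha_k)$ and $t_k=\alpha_k/L_k$.

**Step 3** Put $L_{k+1}=\max\{L_k,\ \|g_{k+1}-g_k\|/\|x_{k+1}-x_k\|\}$.

**Step 4** Increase $k$ by one and return to Step 1.

Enlarging $L$ preserves (3) and does not affect the algorithm, so we take $L\ge L_0$ throughout. The first lemma collects basic facts that Zhang also uses.

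**Lemma 1** Under (H2), every iterate satisfies $x_k\in\Omega$ and $L_k\le L$. In Step 2, for $k\ge1$,

$$-g_k^Td_k(\alpha)\ge(1-\rho)\|g_k\|^2\quad\text{for }0<\alpha\le s_k, \tag{6}$$

and the accepted step satisfies

$$f_k-f_{k+1}\ge\mu\big(1-\tfrac32\rho\big)t_k\|g_k\|^2\ge0. \tag{7}$$

**Proof** By (4),

$$-g_k^Td_k(\alpha)=\|g_k\|^2-\alpha\big(\|g_k\|^2+g_k^Td_{k-1}\big)\ge(1-\rho)\|g_k\|^2.$$

Inserting this and $\alpha_k\le s_k\le\rho$ into (5) gives (7). For $k=0$, (5) reads $f_0-f_1\ge\mu t_0(1-\alpha_0/2)\|g_0\|^2\ge0$. Hence all iterates lie in $\Omega$, and $L_k\le L$ follows from (3) and Step 3. ∎

The second lemma is the classical estimate for a step that fails Armijo's test. Its proof does not require the trial point to lie in $\Omega$.

**Lemma 2** Assume (H2). Let $x\in\Omega$, $g(x)^Td<0$ and $t>0$. If $f(x+td)>f(x)+\mu t\,g(x)^Td$, then

$$Lt\|d\|^2\ge-(1-\mu)g(x)^Td.$$

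**Proof** The function $\varphi(u)=f(x+ud)-f(x)-\mu u\,g(x)^Td$ has $\varphi(0)=0$, $\varphi'(0)<0$ and $\varphi(t)>0$. So its continuous derivative has a smallest zero $\tau$ in $(0,t)$. Since $\varphi$ decreases on $[0,\tau]$, we have $f(x+\tau d)<f(x)$, and thus $x+\tau d\in\Omega$. Now $\varphi'(\tau)=0$ and (3) give

$$-(1-\mu)g(x)^Td=\big(g(x+\tau d)-g(x)\big)^Td\le L\tau\|d\|^2\le Lt\|d\|^2.\qquad∎$$

## 3. Global Convergence

**Theorem** Assume (H1) and (H2), with $L\ge L_0$, and let $\{x_k\}$ be an infinite sequence produced by the algorithm. Then

$$\sum_{k=1}^{\infty}\|g_k\|^2\le3\|g_0\|^2+C(f_0-f_{\rm low}),\qquad C=\frac{96L}{\mu(1-\mu)\rho(2-3\rho)}. \tag{8}$$

In particular, $\lim_{k\to\infty}\|g_k\|=0$.

**Proof** Fix $k\ge1$. We first show that

$$4\|g_k\|^2\le\|d_{k-1}\|^2+C(f_k-f_{k+1}). \tag{9}$$

Since $f_k\ge f_{k+1}$, only the case $\|d_{k-1}\|\le2\|g_k\|$ needs proof. In that case (4) gives $s_k\ge\rho/3$, and $\|d_k(\alpha)\|\le2\|g_k\|$ for $0<\alpha\le s_k$.

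If $\alpha_k=s_k$, then $t_k\ge\rho/(3L)$. Otherwise $\alpha=\alpha_k/\rho\le s_k$ violates (5). With $d=d_k(\alpha)$ and $t=t_k/\rho$, this implies $f(x_k+td)>f_k+\mu t\,g_k^Td$. Lemma 2, (6) and $1-\rho>\frac13$ then give

$$4Lt\|g_k\|^2\ge Lt\|d\|^2\ge\tfrac13(1-\mu)\|g_k\|^2.$$

Either way $t_k\ge\rho(1-\mu)/(12L)$. So (7) yields $C(f_k-f_{k+1})\ge4\|g_k\|^2$, which proves (9).

Next, $d_k=(1-\alpha_k)(-g_k)+\alpha_kd_{k-1}$ with $0<\alpha_k<\frac23$. Convexity of $\|\cdot\|^2$ therefore gives

$$3\|d_k\|^2\le3\|g_k\|^2+2\|d_{k-1}\|^2. \tag{10}$$

Adding (9) and (10), we get

$$\|g_k\|^2\le3\big(\|d_{k-1}\|^2-\|d_k\|^2\big)+C(f_k-f_{k+1}).$$

Sum this over $k=1,\dots,K$. Since $d_0=-g_0$, $f_1\le f_0$ and $f_{K+1}\ge f_{\rm low}$, every partial sum obeys the bound in (8). ∎

**Remark 1** Under (H2), the algorithm either stops at a stationary point or produces an infinite sequence. Indeed, suppose it has reached $x_k$ with $g_k\ne0$. For $0<\alpha\le s_k$, the vectors $d_k(\alpha)$ are bounded and satisfy $-g_k^Td_k(\alpha)\ge\frac13\|g_k\|^2$, also when $k=0$. By Lemma 2, the values of $\alpha$ in this range that violate (5) are bounded away from zero, so Step 2 ends after finitely many trials. Moreover $d_k\ne0$, so the quotient in Step 3 is defined.

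**Remark 2** Under the hypotheses of the theorem, for each $\varepsilon>0$ at most $\big(3\|g_0\|^2+C(f_0-f_{\rm low})\big)\varepsilon^{-2}$ indices $k\ge1$ have $\|g_k\|\ge\varepsilon$. A bound of the same order appears in (Donnini, Lapucci and Mansueto, 2025, Proposition 8) for searches along quadratic curves. That result assumes that both directions defining the curve have norm at most a fixed multiple of $\|g_k\|$. No such condition on $d_{k-1}$ is imposed here.

## References

Armijo, L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives, *Pacific J. Math.*, 16: 1-3.

Dong, L., and Zhou, J. (2015). A descent method for unconstrained optimization problems, *Journal of Mathematics (Shuxue Zazhi)*, no. 1: 173-179.

Donnini, F., Lapucci, M., and Mansueto, P. (2025). Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches, arXiv:2505.19705.

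Miele, A., and Cantrell, J.W. (1969). Study on a memory gradient method for the minimization of functions, *J. Optim. Theory Appl.*, 3: 459-470.

Ochs, P., Chen, Y., Brox, T., and Pock, T. (2014). iPiano: Inertial proximal algorithm for nonconvex optimization, *SIAM J. Imaging Sci.*, 7: 1388-1419.

Shi, Z.-J., and Shen, J. (2005a). A new descent algorithm with curve search rule, *Appl. Math. Comput.*, 161: 753-768.

Shi, Z.-J., and Shen, J. (2005b). New inexact line search method for unconstrained optimization, *J. Optim. Theory Appl.*, 127: 425-446.

Tang, J., and Dong, L. (2010). A new class of memory gradient method with curve search rule, *Mathematica Applicata*, 23(3): 575-581.

Wolfe, P. (1969). Convergence conditions for ascent methods, *SIAM Rev.*, 11: 226-235.

Zavriev, S.K., and Kostyuk, F.V. (1993). Heavy-ball method in nonconvex optimization problems, *Comput. Math. Model.*, 4: 336-341.

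Zhang, Z. (n.d.). A new method for unconstrained optimization problem, Department of Mathematics, Dezhou University.
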